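# On the Learning Curves of Kernel Ridge Regression beyond the Embedding Index Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The known learning curves of kernel ridge regression depend on the input distribution only through the spectral data of the kernel. Their proofs need an assumption, such as a minimal embedding index, that limits how much the distribution varies from place to place. We determine the learning curve without this assumption for Laplace, Matérn and ReLU neural tangent kernels on a closed manifold. The input distribution may be any doubling measure whose local dimensions exceed a small threshold, and it may be singular. For every square-integrable target, every noise level and every small ridge including zero, the bias and the variance agree up to constants with those of a population problem whose ridge is an explicit *function of position*. It follows that the embedding index condition is necessary and sufficient for the predicted noiseless rate over a source class. For multifractal inputs we compute the whole curve. Although the eigenvalues obey a power law, the noiseless exponent is strictly smaller than predicted at every smoothness, saturation sets in later, and the noisy curve gains a new, curved phase.

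## 1 Introduction

The learning curve of kernel ridge regression (KRR) is the exact order of its excess risk as a function of the sample size $n$, the ridge $\lambda$ and the noise level $\sigma^2$. Through the neural tangent kernel (NTK) of Jacot et al. (2018), it is also a basic model for the scaling laws of wide networks. The standard prediction replaces the eigenfunctions of the kernel by independent Gaussians (Bordelon et al., 2020; Cui et al., 2021). It says that KRR behaves like a population ridge problem with one effective ridge. If the eigenvalues decay like $i^{-\beta}$, this ridge has order $\lambda+n^{-\beta}$.

Li, Zhang and Lin (2023) proved most of this prediction without Gaussian design. For $\lambda\asymp n^{-\theta}$ with $\theta<\beta$ and a target of smoothness $s$, they obtained the order $n^{-\min(s,2)\theta}+\sigma^2n^{\theta/\beta-1}$. For $\theta\ge\beta$, and up to arbitrarily small powers of $n$, they bounded the noisy risk below by $\sigma^2$ and, when $s>1$, the noiseless risk above by $n^{-\min(s,2)\beta}$. Their substitute for Gaussian design is that the embedding index $\alpha_0$ takes its smallest possible value $1/\beta$.

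For the kernels of ReLU networks, this is a condition on the data. It holds for densities bounded above and below. We will see that a single zero of a smooth density can break it, and so can variation in the local dimension, which has been reported for image data (Brown et al., 2023). Is the condition an artifact of the proof? If not, what is the learning curve when it fails? This paper answers both questions for the kernels above.

### 1.1 Our contributions

Let $\nu$ be the Matérn smoothness of the kernel, so that $\nu=1/2$ for the Laplace kernel and the ReLU NTK. Let $T$ be its integral operator, and let $r_n(x)$ be the radius of the ball around $x$ that has probability $1/n$. We prove

$$
\mathbb E\|\hat f_\lambda-f\|^2\asymp\big\|\kappa(T+\kappa)^{-1}f\big\|^2+\frac{\sigma^2}{n}\operatorname{tr}\big[T(T+\kappa)^{-1}\big],
\qquad \kappa(x)=\lambda+\frac{r_n(x)^{2\nu}}{n}.
$$

The effective ridge $\kappa$ is a multiplication operator, and in general it does not commute with $T$.

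- The formula holds for each individual $f\in L^2$, with no source condition, no logarithmic loss, and down to $\lambda=0$ (Theorem 3.1).
- For self-similar inputs we obtain all the exponents (Theorem 3.2). The variance exponent is a Legendre transform of the multifractal $L^q$-spectrum, and KRR remains consistent beyond $\theta=\beta$.
- The worst-case noiseless exponent over a source class with $0<s\le2$ is $s\min(\theta,1/\alpha_0)$. So the embedding index condition cannot be weakened (Theorem 3.4).
- The main tool is a deterministic decay estimate for posterior correlations, valid for designs of arbitrarily varying density (Lemma 4.1).

### 1.2 Related works

Barzilai and Shamir (2024) and Cheng et al. (2024) bound the risk under weak ridge, given conditions on the eigenfunctions. For general features, their upper and lower bounds match only in part. Long et al. (2024) obtain noiseless rates when the maximal and average degrees of freedom are comparable, which they ensure by symmetry or by reweighted sampling. Haas et al. (2023) prove inconsistency under weak ridge for bounded densities. Deterministic equivalents with a scalar effective ridge are known under concentration assumptions on the features (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024).

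Two works from statistical physics are closest to our viewpoint. Tomasini et al. (2022) found that the spectral prediction fails in a low-dimensional model whose density vanishes at the class boundary. The replica equations of Malzahn and Opper (2002) already contain an effective noise that depends on position. We know of no earlier two-sided theorem with such a ridge for individual targets.

Several ingredients have precedents. Decay of posterior correlations is called screening (Stein, 2002). For quasi-uniform designs and local energies it is proved by cutoff arguments (Hangelbroek et al., 2010; Schäfer et al., 2021). We combine that idea with an off-diagonal matrix estimate in the manner of Jaffard (1990). Slowly varying local mesh sizes appear in DeVore and Ron (2010), and Lipschitz random radii in Gloria et al. (2020). Pauwels et al. (2018) relate leverage scores to the density. The $L^q$-spectrum is known to govern eigenvalue decay for singular measures (Solomyak and Verbitsky, 1995; Kesseböhmer and Niemann, 2022) and nearest-neighbour distances (Badii and Politi, 1985).

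**Notations.** The norm $\|\cdot\|$ is that of $L^2=L^2(\mu)$. Constants $c,C>0$ may depend on the kernel, the domain and the constants in Assumption 2, but never on $n$, $\lambda$ or $\sigma$. We write $\asymp$ for equality up to such constants. The symbol $\tilde\Theta$ allows logarithmic factors, and $O^{\rm poly},\Theta^{\rm poly}$ allow factors $n^{o(1)}$. In $\lambda\asymp n^{-\theta}$, the value $\theta=\infty$ means $\lambda=0$.

## 2 Preliminaries

Let $\mathcal X$ be a compact connected smooth submanifold of a Euclidean space, of dimension $d$ and without boundary. Put $B(x,r)=\{y\in\mathcal X:|x-y|\le r\}$, and let $dx$ denote volume. We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\mu$, conditional mean $f\in L^2$ and conditional variance $\sigma^2\ge0$.

Let $k$ be a continuous positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. With $X=(x_1,\dots,x_n)$, KRR is

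$$
\hat f_\lambda(x)=\mathbb K(x,X)\big(\mathbb K(X,X)+n\lambda\big)^{-1}\boldsymbol y=:\sum_{i=1}^n\ell_i(x)y_i .
$$

Under the assumptions below, $\mathbb K(X,X)$ is almost surely invertible, so $\lambda=0$ is allowed. The conditional risk $\mathbb E[\|\hat f_\lambda-f\|^2\mid X]$ is the sum of

$$
\mathbf{Bias}^2(\lambda)=\Big\|f-\sum_i f(x_i)\ell_i\Big\|^2
\qquad\text{and}\qquad
\mathbf{Var}(\lambda)=\sigma^2\sum_i\|\ell_i\|^2 .
$$

### 2.1 The integral operator and the embedding index

Let $Tg=\int k(\cdot,y)g(y)\,d\mu(y)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and continuous orthonormal eigenfunctions $e_i$. In our setting $\mathcal H$ contains all smooth functions and $\mu$ has full support. Hence $(e_i)$ is an orthonormal basis of $L^2$ and $(\sqrt{\lambda_i}e_i)$ is one of $\mathcal H$.

The space $[\mathcal H]^s$ has squared norm $\sum_i\lambda_i^{-s}\langle f,e_i\rangle^2$. The embedding index is

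$$
\alpha_0=\inf\Big\{\alpha>0:\ \operatorname*{ess\,sup}_x\sum_i\lambda_i^\alpha e_i(x)^2<\infty\Big\}.
$$

If $\lambda_i\asymp i^{-\beta}$, integration in $x$ gives $\alpha_0\ge1/\beta$ (Fischer and Steinwart, 2020). We assume neither a power law nor equality.

### 2.2 The kernel and the input distribution

**Assumption 1 (Kernel).** For some $\nu>0$, the operator $g\mapsto\int k(\cdot,y)g(y)\,dy$ is an injective, classical, elliptic pseudodifferential operator of order $-(d+2\nu)$.

This assumption does not involve $\mu$. On every $\mathcal X$, it holds for Matérn kernels of non-integer smoothness $\nu$, including the Laplace kernel. It also holds, with $\nu=1/2$, for the ReLU NTK of any fixed depth with a first-layer bias (Proposition B.2).

**Assumption 2 (Local dimensions).** There are $d_+\ge d_->2\min(\nu,1)$ such that, for all $x\in\mathcal X$ and $0<r\le R\le\operatorname{diam}\mathcal X$,

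$$
c\,(r/R)^{d_+}\le\frac{\mu(B(x,r))}{\mu(B(x,R))}\le C\,(r/R)^{d_-}.
$$

The left inequality says that $\mu$ is doubling. For the Laplace kernel and the NTK, the right one only asks that the local dimensions stay above one. No density is required, and two balls of radius $r$ may have masses whose ratio is a power of $r$.

## 3 Main Results

Define the sampling radius and the smoothing radius by

$$
r_n(x)=\inf\{r>0:\mu(B(x,r))\ge1/n\},\qquad
\rho_\lambda(x)=\inf\{r>0:r^{2\nu}\mu(B(x,r))\ge\lambda\}.
$$

The local bandwidth, local mass and local ridge are

$$
h=\max(r_n,\rho_\lambda),\qquad m(x)=\mu(B(x,h(x))),\qquad \kappa=\lambda+r_n^{2\nu}/n .
$$

**Theorem 3.1.** Under Assumptions 1 and 2, there are $n_0$ and $\lambda_0>0$ such that for all $n\ge n_0$, $0\le\lambda\le\lambda_0$ and $f\in L^2$,

$$
\mathbb E\,\mathbf{Bias}^2(\lambda)\asymp\|\kappa(T+\kappa)^{-1}f\|^2\asymp
\mathcal Q(f):=\inf_{g\in L^2}\big\{\|f-Tg\|^2+\|\kappa g\|^2\big\},
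$$

$$
\mathbb E\,\mathbf{Var}(\lambda)\asymp\frac{\sigma^2}{n}\operatorname{tr}\big[T(T+\kappa)^{-1}\big]\asymp\frac{\sigma^2}{n}\int\frac{d\mu}{m}.
$$

The constants do not depend on $f$.

### 3.1 Noisy case

We evaluate these formulas for a standard family of multifractal measures. Let $\mathcal X$ be the torus $\mathbb T^d$, embedded as a product of circles. Fix an integer $b\ge3$ and positive weights $w_j$, $j\in\{0,\dots,b-1\}^d$, with sum one. We require that:

- $w_j$ is unchanged when a coordinate $0$ of $j$ is replaced by $b-1$;
- $\max_jw_j<b^{-2\min(\nu,1)}$;
- the weights are not all equal.

Let $\mu$ be the law of a point whose base-$b$ digit vectors are i.i.d. with law $w$. We call it a *multifractal self-similar measure*. Its $L^q$-spectrum

$$
\Phi(q)=\log_b\sum_jw_j^q
$$

is a strictly convex decreasing bijection of $\mathbb R$. Put $\Psi=\Phi^{-1}$, and define $\beta>1$ by $\Phi(1/\beta)=2\nu/\beta$. With $t=s+1/\beta$, set

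$$
\gamma(s)=\min\{t-\Psi(2\nu t),\ 3-\Psi(4\nu)\},\qquad
V(\theta)=\min_{1/\beta\le q\le1}\Big\{q+(\theta-1)\frac{\Phi(q)}{2\nu}\Big\},
$$

and $V(\infty)=1$. We use the source condition of Li et al. (2023) with independent uniform signs $\varsigma_i$:

$$
f=\sum_i\varsigma_ia_i\lambda_i^{s/2}i^{-1/2}e_i,\qquad 0<\inf_i a_i\le\sup_i a_i<\infty. \tag{1}
$$

**Theorem 3.2.** Let $k$ satisfy Assumption 1 and let $\mu$ be a multifractal self-similar measure. Then Assumption 2 holds, $\lambda_i\asymp i^{-\beta}$, and $\alpha_0>1/\beta$. For $s>0$ and $\lambda\asymp n^{-\theta}$ with $0<\theta\le\infty$, averaging also over the signs in (1),

$$
\mathbb E\|\hat f_\lambda-f\|^2=\tilde\Theta\big(n^{-\min(s,2)\theta}+n^{-\gamma(s)}\big)+\Theta^{\rm poly}\big(\sigma^2n^{V(\theta)-1}\big).
$$

The two terms are the bias and the variance. The numbers

$$
\theta_1=1+\frac{2\nu}{|\Phi'(1/\beta)|},\qquad \theta_2=1+\frac{2\nu}{|\Phi'(1)|}
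$$

satisfy $\theta_1<\beta<\theta_2$. We have $V(\theta)=\theta/\beta$ for $\theta\le\theta_1$ and $V(\theta)=1$ for $\theta\ge\theta_2$. In between, $V$ is strictly increasing and strictly concave.

**Remark 3.3.** The corner of the usual curve at $\theta=\beta$ opens into an arc. For $\beta\le\theta<\theta_2$, the spectral prediction is a risk of order $\sigma^2$, whereas the true risk decays polynomially. The interpolating regime begins at $\theta_2$, which is set by the information dimension $|\Phi'(1)|$. Also $\gamma'(0)=\theta_1<\beta$, so for small $s$ no choice of $\theta$ attains the classical noisy exponent $s\beta/(s\beta+1)$.

### 3.2 Noiseless case

For a general $\mu$, put

$$
\bar d=\limsup_{r\to0}\frac{\log\inf_x\mu(B(x,r))}{\log r}.
$$

**Theorem 3.4.** Under Assumptions 1 and 2, $1/\alpha_0=1+2\nu/\bar d$. For $0<s\le2$, $n\ge n_0$ and $0\le\lambda\le\lambda_0$,

$$
\mathcal B_s:=\sup_{\|f\|_{[\mathcal H]^s}\le1}\mathbb E\,\mathbf{Bias}^2(\lambda)\asymp\big(\max_x\kappa(x)\big)^s .
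$$

For $\lambda\asymp n^{-\theta}$, this gives

$$
\limsup_{n\to\infty}\frac{\log\mathcal B_s}{\log n}=-s\min(\theta,1/\alpha_0).
$$

In particular, if $\lambda_i\asymp i^{-\beta}$ and $\theta\ge\beta$, then $\mathcal B_s=O^{\rm poly}(n^{-s\beta})$ if and only if $\alpha_0=1/\beta$.

The loss is not confined to worst-case targets.

**Corollary 3.5.** In the setting of Theorem 3.2, let $\sigma=0$ and $\theta\ge\beta$. The risk is $\tilde\Theta(n^{-\gamma(s)})$, and

$$
\gamma(s)<\min(s,2)\beta\qquad\text{for every }s>0.
$$

There is $s_*>2$ such that $\gamma$ is strictly increasing and strictly concave on $(0,s_*]$ and constant afterwards. Moreover, for each $s$, some fixed choice of signs in (1) has expected risk at least $cn^{-\gamma(s)}$ for infinitely many $n$.

### 3.3 Discussion

A feature of width $r$ at $x$ is learned under two conditions. Its eigenvalue $r^{2\nu}\mu(B(x,r))$ must exceed $\lambda$, and its mass $\mu(B(x,r))$ must exceed $1/n$. For a density bounded above and below, both conditions order the features in the same way. Then $\kappa\asymp\lambda+n^{-\beta}$, and Theorem 3.1 reduces to the Gaussian prediction. For heterogeneous data the two orders differ, and the spectrum records only the first.

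When $\alpha_0=1/\beta$, Theorem 3.4 also gives, in the present setting, the bound for $s<1$ that Li et al. (2023) conjectured. Our results do not contain theirs, however. They allow abstract kernels and prove lower bounds in probability, whereas we need Assumption 1 and prove lower bounds in expectation.

## 4 Proof sketch

Concentration of the sample covariance is unavailable once $\lambda$ is below $\max r_n^{2\nu}/n$. We use spatial decay in its place.

For a finite measure $\pi$, let $G_\pi$ be the reproducing kernel of $\mathcal H$ under the norm

$$
\|u\|_\pi^2=\|u\|_{\mathcal H}^2+\int u^2d\pi,
$$

and put $v_\pi(x)=G_\pi(x,x)$. For a positive function $R$, write

$$
D_R(x,y)=R(x)+R(y)+|x-y|,\qquad \omega_R(x,y)=\frac{R(x)R(y)}{D_R(x,y)^2}\le1 .
$$

**Lemma 4.1.** Suppose Assumption 1 holds and $d\le p<d+\nu$. There are $\varepsilon\in(0,1)$ and $C$, depending only on $k,\mathcal X,p$, with the following property. If $R>0$ is $\frac1{20}$-Lipschitz and

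$$
\pi\big(B(z,\varepsilon R(z))\big)\ge(\varepsilon R(z))^{-2\nu}\quad\text{for all }z,
$$

then

$$
v_\pi(x)\le CR(x)^{2\nu},\qquad |G_\pi(x,y)|\le C\sqrt{v_\pi(x)v_\pi(y)}\ \omega_R(x,y)^p .
$$

For $\pi=(n\lambda)^{-1}\sum_i\delta_{x_i}$, the kernel $G_\pi$ is the posterior covariance. We construct an admissible $R$ such that $R(x)/h(x)$ has bounded moments at each point. No union bound over $\mathcal X$ is taken, so no logarithm appears. Each weight $\ell_i$ is a normalized leave-one-out posterior covariance, and Schur's test then gives both upper bounds.

The variance lower bound holds because the weights must reproduce a bump of width comparable to $h(x)$. For the bias lower bound, we add one sample and average the fit over the design. The average has the form $Tg$, where $\kappa g$ is a weighted mean of the residual. This $g$ is a competitor in $\mathcal Q(f)$.

## 5 Examples

The numbers in this section come from the formulas above, not from simulation.

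**A smooth density with one zero.** Let $d>2\min(\nu,1)$ and $d\mu/dx\asymp|x-x_0|^2$. Then $\mu(B(x,r))\asymp r^d(r+|x-x_0|)^2$, so Assumption 2 holds and

$$
c\zeta\le\rho_\zeta(x)^{d+2\nu}\le C\zeta|x-x_0|^{-2}.
$$

Integrating Lemma A.6 gives $\beta=1+2\nu/d$, as for the uniform distribution. But $\max r_n\asymp n^{-1/(d+2)}$. The worst-case interpolation error for $s\le2$ therefore has order $n^{-s(1+2\nu/(d+2))}$.

**A multifractal measure.** Take the Laplace kernel or the NTK on $\mathbb T^2$. Let the two coordinates be independent, each with ternary digit probabilities $(0.49,0.02,0.49)$. Then $\beta\approx1.65$, $\theta_1\approx1.59$ and $\theta_2\approx1.71$. At $s=2$, the noiseless interpolation exponents are:

| Spectral prediction $2\beta$ | Random signs $\gamma(2)$ | Worst case $2/\alpha_0$ |
|---|---|---|
| 3.31 | 2.77 | 2.28 |

## 6 Conclusion

For the kernels considered here, the implicit regularization of KRR is local. Replacing the scalar effective ridge by $\lambda+r_n(x)^{2\nu}/n$ gives the learning curve of every target, and shows that the embedding index condition marks a real boundary of the spectral theory.

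Three questions remain open here: the exact constants, supports with boundaries or gaps, and local dimensions at or below $2\min(\nu,1)$.

## Appendix A Detailed proofs

Put $\tau=n\lambda$. Fix a smooth function $0\le\psi\le1$ on the ambient space, equal to one on the ball of radius $1/2$ and supported in the open unit ball. Write $\psi_{x,r}=\psi((\cdot-x)/r)$.

Since $\mu(B(x,r))\ge cr^{d_+}$, we can make $\max h$ smaller than any given constant by choosing $n_0$ and $\lambda_0$. Assumption 2 extends to radii below any fixed bound, at the cost of its constants. It also implies that $\mu$ has no atoms.

### A.1 The local scale

Write $D=D_h$ and $\omega=\omega_h$, and set

$$
\Lambda=\frac{d_++2\nu}{d_-},\qquad p=d+\nu-\frac{\nu}{1+\Lambda},
$$

$$
W(x,y)=\frac{\omega(x,y)^d}{\sqrt{m(x)m(y)}},\qquad \Gamma(x,y)=(h(x)h(y))^\nu\omega(x,y)^p .
$$

**Lemma A.1.**

(a) The functions $r_n$ and $h$ are positive and 1-Lipschitz. Also $m\ge1/n$, $\ m\asymp n^{-1}+\lambda h^{-2\nu}$, and $\kappa\asymp mh^{2\nu}\asymp\lambda+h^{2\nu}/n$.

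(b) $D/h(y)\le C(D/h(x))^\Lambda$. Hence, for fixed $M$, each of $h,m,\kappa$ varies by a bounded factor on $B(x,Mh(x))$.

(c) $\int\omega(x,y)^dm(y)^{-1}d\mu(y)\le C$. Hence $W$ defines a bounded operator on $L^2$, and $\|W(x,\cdot)\|^2\le C/m(x)$.

(d) $\Gamma(x,y)\le C\kappa(y)W(x,y)$ and $\Gamma(x,y)\le C\kappa(x)\omega(x,y)^d/m(y)$.

*Proof.* (a) The Lipschitz property follows from $B(x,r)\subset B(y,r+|x-y|)$. Right continuity and doubling give

$$
1/n\le\mu(B(x,r_n))\le C/n,\qquad \lambda\le\rho_\lambda^{2\nu}\mu(B(x,\rho_\lambda))\le C\lambda .
$$

The other claims follow by considering the cases $h=r_n$ and $h=\rho_\lambda$.

(b) Put $a=n^{-1}+\lambda D^{-2\nu}$. By (a) and Assumption 2,

$$
c\,(D/h(y))^{d_-}a\le\mu(B(y,D))\le\mu(B(x,2D))\le C(D/h(x))^{d_++2\nu}a .
$$

(c) We have $h(y)^d\le C\operatorname{vol}B(y,h(y)/2)$. If $z$ lies in this ball, then $y\in B(z,h(z))$ and $m(y)\asymp m(z)$. Fubini's theorem therefore gives

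$$
\int_{D(x,y)\le r}\frac{h(y)^d}{m(y)}d\mu(y)\le C\operatorname{vol}B(x,r)\le Cr^d .
$$

So the shell $D\asymp2^jh(x)$ contributes at most $C2^{-jd}$, and the first claim follows. Schur's test with the function $m^{-1/2}$ gives boundedness. The last claim uses $\omega\le1$.

(d) Suppose $h(x)\ge h(y)$ and put $\delta=\nu/(1+\Lambda)$. By (b),

$$
(h(x)/h(y))^\nu\omega^{p-d}=(h(x)/D)^{2\nu-\delta}(D/h(y))^\delta\le C .
$$

By (a), each of the functions $\sqrt\kappa$ and $mh^\nu$ changes between $x$ and $y$ by a factor at most $C(h(x)/h(y))^\nu$. Both claims, for either order of the points, now follow from

$$
\frac{\Gamma(x,y)}{\kappa(y)}\asymp\sqrt{\frac{\kappa(x)}{\kappa(y)}}\frac{\omega^p}{\sqrt{m(x)m(y)}},\qquad
\frac{\Gamma(x,y)m(y)}{\kappa(x)}\asymp\frac{m(y)h(y)^\nu}{m(x)h(x)^\nu}\,\omega^p.\qquad\square
$$

### A.2 Proof of Lemma 4.1

We drop the subscript from $G_\pi$ and $v_\pi$, and use the local estimates of Lemma B.1.

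**Step 1: a partition of unity.** Choose a maximal family of points $z_i$ with $|z_i-z_j|>(R_i+R_j)/5$ for $i\ne j$, where $R_i=R(z_i)$. It is finite. By maximality and the Lipschitz property, the balls $B(z_i,R_i/2)$ cover $\mathcal X$.

Call $i,j$ neighbours if $|z_i-z_j|\le2(R_i+R_j)$. Neighbours satisfy $R_j\le\frac{11}9R_i$, so by packing each index has boundedly many. The functions

$$
\chi_i=\psi_{z_i,R_i}\Big(\sum_j\psi_{z_j,R_j}^2\Big)^{-1/2}
$$

satisfy $\sum_i\chi_i^2=1$, and $\chi_i\ge c$ on $B(z_i,R_i/2)$.

Fix $y$ and put

$$
u=G(\cdot,y),\qquad u_i=\chi_iu,\qquad E_i=\|u_i\|_\pi,\qquad b_i=\omega_R(z_i,y)^p .
$$

Let $z\in B(z_i,R_i)$. By hypothesis, $B(z,\varepsilon R(z))$ contains a point where $|u_i|\le(\varepsilon R(z))^\nu E_i$. With $\nu_0=\min(\nu,1/2)$, Lemma B.1(b) gives

$$
\|u_i\|_\infty\le C\varepsilon^{\nu_0}R_i^\nu E_i. \tag{2}
$$

We will show that

$$
E_i\le C\sqrt{v(y)}\,b_i. \tag{3}
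$$

If there is only one index, then $\chi_1=1$ and $b_1\asymp1$, so (3) is immediate. Otherwise $R_i\le5\operatorname{diam}\mathcal X$, and $\chi_i$ is an $R_i$-cutoff in the sense of Appendix B. Since the balls $B(z_j,R_j/5)$ are disjoint,

$$
\sum_{j:\,D_R(x,z_j)\le r}R_j^d\le Cr^d\qquad\text{for all }x,r. \tag{4}
$$

**Step 2: a local energy inequality.** Apply the reproducing property to $\chi_i^2u$ and write $u=\sum_j\chi_ju_j$. The terms involving $\pi$ cancel, leaving

$$
E_i^2=\chi_i(y)^2v(y)+\sum_j\big[\langle\chi_i\chi_ju_j,u_i\rangle_{\mathcal H}-\langle\chi_ju_j,\chi_iu_i\rangle_{\mathcal H}\big].
$$

Write $D_{ij}=D_R(z_i,z_j)$ and $\omega_{ij}=\omega_R(z_i,z_j)$.

If $j$ is a neighbour of $i$, then $\omega_{ij}\asymp1$ and all the functions in the bracket are supported in $B(z_i,6R_i)$. By Lemma B.1(a,c) and (2), the bracket is at most $C(\eta+C_\eta\varepsilon^{\nu_0})E_iE_j$.

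Otherwise the supports of $\chi_i$ and $\chi_j$ are at distance at least $D_{ij}/3$. By Lemma B.1(d) and (2), the bracket is at most $C\varepsilon^{2\nu_0}\omega_{ij}^{d+\nu}E_iE_j$.

Given $\delta>0$, choose first $\eta$ and then $\varepsilon$ small. Solving the quadratic inequality for $E_i$ gives

$$
E_i\le\chi_i(y)\sqrt{v(y)}+\delta\sum_j\omega_{ij}^{d+\nu}E_j. \tag{5}
$$

**Step 3: solving (5).** We claim that $\sum_j\omega_{ij}^{d+\nu}b_j\le Cb_i$. Put $e=d+\nu-p>0$ and $D_j=D_R(z_j,y)$.

If $D_j\ge D_i/2$, then $b_j/b_i\le C(R_j/R_i)^p$, so

$$
\omega_{ij}^{d+\nu}b_j/b_i\le C(R_i/D_{ij})^e(R_j/D_{ij})^d .
$$

If $D_j<D_i/2$, then $D_{ij}\ge D_i/2$, so

$$
\omega_{ij}^{d+\nu}b_j/b_i\le C(R_iR_j/D_i^2)^e(R_j/D_j)^{2p}\le C(D_j/D_i)^e(R_j/D_j)^d .
$$

Sum the first bound over dyadic ranges of $D_{ij}\ge R_i$, and the second over dyadic ranges of $D_j\le D_i$. By (4), both sums are bounded, which proves the claim.

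Since $\chi_i(y)\le Cb_i$, the finite number $M=\max_iE_i/b_i$ satisfies $M\le C\sqrt{v(y)}+C\delta M$. A small $\delta$ gives (3).

**Step 4: conclusion.** Given $x$, choose $i$ with $x\in B(z_i,R_i/2)$. Then

$$
|G(x,y)|\le C|u_i(x)|\le C\sqrt{v(x)}\,E_i,\qquad b_i\asymp\omega_R(x,y)^p .
$$

With (3), this is the second assertion. For $x=y$, (2) and (3) give $v(y)\le CR(y)^\nu\sqrt{v(y)}$, which is the first. $\square$

### A.3 Approximation results

From now on, $\varepsilon$ is the constant of Lemma 4.1 for the exponent $p$ of Section A.1.

**Lemma A.2.** Let $N$ be the counting measure of $n-1$ or $n$ independent samples from $\mu$, or let $N=4^{-\nu}n\mu$. There is a $\frac1{20}$-Lipschitz function $R$, determined by $N$, such that for each $z$ the radius $r=\varepsilon R(z)$ satisfies

$$
r\ge h(z),\qquad N(B(z,r))\ge1+\tau r^{-2\nu}. \tag{6}
$$

The ratio $Z=R/h\ge1$ satisfies $\sup_x\mathbb EZ(x)^q\le C_q$ for every $q\ge1$. In the deterministic case, $Z\le C$.

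*Proof.* Let $\hat h(z)$ be the least $r$ satisfying (6). Every larger radius also satisfies (6). The function $\hat h$ is 1-Lipschitz, and it is at most $\operatorname{diam}\mathcal X$ for suitable $n_0,\lambda_0$. Define

$$
R(x)=\sup_z\big\{\varepsilon^{-1}\hat h(z)-|x-z|/20\big\}.
$$

Only the bound on $Z$ needs proof. Suppose $R(x)>th(x)$ with $t\ge1$. Then for some $j\ge0$ and $r=2^jth(x)$, there is $z\in B(x,r)$ with $\hat h(z)>\varepsilon r/40$. In particular $r\le C$.

Put $r'=\varepsilon r/80$ and fix a deterministic $r'$-net of $B(x,r)$ of bounded size. Some net point $z'$ has $\hat h(z')>r'$. On the other hand,

$$
n\mu(B(z',r'))\ge cn\mu(B(x,r))\ge c(2^jt)^{d_-}\big(1+\tau h(x)^{-2\nu}\big).
$$

For $t$ above a constant, the right side exceeds $4^{\nu+1}(1+\tau r'^{-2\nu})$. Thus $r'\ge h(z')$, and $\hat h(z')>r'$ forces $N(B(z',r'))$ to be below half its mean.

This is impossible in the deterministic case. In the random case, Chernoff's bound gives it probability at most $\exp(-c(2^jt)^{d_-})$. Summing over the net and over $j$ yields $\mathbb P(Z(x)>t)\le C\exp(-ct^{d_-})$. $\square$

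Put $S=T(T+\kappa)^{-1}$ and $\mathcal R=I-S=\kappa(T+\kappa)^{-1}$. Let $G_\kappa$ and $v_\kappa$ correspond to $d\pi=d\mu/\kappa$.

**Lemma A.3.** We have $|G_\kappa|\le C\Gamma$ and $v_\kappa\asymp h^{2\nu}$. The operator $S$ has kernel $S(x,y)=G_\kappa(x,y)/\kappa(y)$, with $|S(x,y)|\le CW(x,y)$. Moreover,

$$
\|S\|\le C,\qquad \mathcal RT=S\kappa=\kappa S^*,\qquad \|\mathcal Rf\|^2\asymp\mathcal Q(f),\qquad \operatorname{tr}S\asymp\int\frac{d\mu}{m}.
$$

*Proof.* Take $R$ from the deterministic case of Lemma A.2, and let $r=\varepsilon R(z)$. On $B(z,r)$ we have $r_n\le2r$, so (6) gives $\kappa\le r^{2\nu}\mu(B(z,r))$ there. Lemma 4.1 therefore applies and gives the upper bounds on $G_\kappa$ and $v_\kappa$. Conversely,

$$
v_\kappa(x)\ge\|\psi_{x,h(x)}\|_\pi^{-2}\ge ch(x)^{2\nu}.
$$

Since $\langle Tg,\phi\rangle_{\mathcal H}=\int g\phi\,d\mu$, we have $\langle Sf,\phi\rangle_\pi=\int f\phi\,d\pi$ for all $\phi\in\mathcal H$. This identifies the kernel of $S$. Lemma A.1(c,d) bounds the kernel and the norm. By Mercer's theorem, $\operatorname{tr}S=\int v_\kappa\,d\pi\asymp\int m^{-1}d\mu$.

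Each of $\mathcal RT$, $S\kappa$ and $\kappa S^*$ equals $\kappa-\kappa(T+\kappa)^{-1}\kappa$. Hence, for every $g$,

$$
\|\mathcal Rf\|\le\|\mathcal R(f-Tg)\|+\|S\kappa g\|\le C(\|f-Tg\|+\|\kappa g\|).
$$

The choice $g=(T+\kappa)^{-1}f$ gives $\mathcal Q(f)\le2\|\mathcal Rf\|^2$. $\square$

For a finite set $X'$ of distinct points, define

$$
G_{X'}(x,y)=k(x,y)-\mathbb K(x,X')(\mathbb K(X',X')+\tau)^{-1}\mathbb K(X',y),
$$

$$
v_{X'}(x)=G_{X'}(x,x),\qquad \Xi_{X'}(x)=\frac{n\kappa(x)}{\tau+v_{X'}(x)} .
$$

The number $\tau=n\lambda$ stays fixed when the size of $X'$ changes. For $\tau>0$, $G_{X'}$ is $G_\pi$ with $\pi=\tau^{-1}\sum_{z\in X'}\delta_z$. If $X'$ consists of $n-1$ or $n$ samples, Lemmas 4.1 and A.2 give

$$
v_{X'}\le C(Zh)^{2\nu},\qquad
|G_{X'}(x,y)|\le C\sqrt{v_{X'}(x)v_{X'}(y)}\,\big(Z(x)Z(y)\omega(x,y)\big)^p. \tag{7}
$$

These bounds also hold for $\tau=0$. Indeed, the same $R$ is then admissible in Lemma 4.1 for all sufficiently small positive $\tau$, and $G_{X'}$ is continuous in $\tau$.

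The function $v\mapsto v/(\tau+v)$ is nondecreasing, and $n\kappa\asymp\tau+h^{2\nu}$. So (7) also implies, outside $X'$,

$$
v_{X'}(1+\Xi_{X'})\le C(Zh)^{2\nu}. \tag{8}
$$

The next lemma controls nearly coincident samples. Put $\bar\nu=\min(\nu,1)$ and fix $1<q<d_-/(2\bar\nu)$.

**Lemma A.4.** There is a deterministic function $J\ge1$ such that, for every finite $X'$ and $x\notin X'$,

$$
\Xi_{X'}(x)\le C\prod_{z\in X'}J(x,z),\qquad n\int(J(x,z)^q-1)\,d\mu(z)\le C .
$$

Consequently, for at most $n$ samples, the product and $\Xi_{X'}(x)$ have bounded $q$-th moments.

*Proof.* Write $h=h(x)$. If $\tau\ge h^{2\nu}$, take $J(x,\cdot)=1$.

Otherwise $nm(x)\le C$ and $n\kappa(x)\le Ch^{2\nu}$. For a large constant $C_1$, put $J(x,z)=C_1(h/|x-z|)^{2\bar\nu}$ on $B(x,h/2)$, and $J(x,z)=1$ elsewhere. Since $2\bar\nu q<d_-$, summing over dyadic shells gives $\int(J^q-1)\,d\mu\le Cm(x)\le C/n$.

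Any $\phi\in\mathcal H$ that vanishes on $X'$ and has $\phi(x)=1$ gives $v_{X'}(x)\ge\|\phi\|_{\mathcal H}^{-2}$. If $\nu\le1$, take $\phi=\psi_{x,r}$ with $r=\min\{h/2,\operatorname{dist}(x,X')\}$. If $\nu>1$, take

$$
\phi=\psi_{x,h/2}\prod_{z\in X'\cap B(x,h/2)}\frac{\langle\cdot-z,x-z\rangle}{|x-z|^2}.
$$

On $B(x,h/2)$, each affine factor equals $h/|x-z|$ times an $h$-cutoff. In both cases, Lemma B.1(a) gives $\|\phi\|_{\mathcal H}^2\le Ch^{-2\nu}\prod_zJ(x,z)$.

Finally, independence gives $\mathbb E\prod_zJ(x,z)^q\le(1+C/n)^n\le e^C$. $\square$

Since $1/m\le n$ and $\omega\le1$, Lemmas A.1(c) and A.4 imply

$$
\int\omega(x,y)^dJ(y,x)\frac{d\mu(x)}{m(x)}\le C. \tag{9}
$$

By block inversion, the weight at $x$ of the observation at $y$, in the design $X'\cup\{y\}$, is

$$
\ell_{X'}(x,y)=\frac{G_{X'}(x,y)}{\tau+v_{X'}(y)} .
$$

In particular, $\ell_i(x)=\ell_{X\setminus x_i}(x,x_i)$.

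**Lemma A.5.** Let $X'$ consist of $n-1$ or $n$ samples, and fix $1<q'<q$. For $x\ne y$, almost surely,

$$
\ell_{X'}(x,y)^2\big(1+\Xi_{X'\cup y}(x)\big)\le Cn^{-2}W(x,y)^2J(y,x)\,Y_{X'}(x,y),
$$

where $\sup_{x,y}\mathbb EY_{X'}(x,y)^{q'}\le C$.

*Proof.* Factor the determinant $(\tau+v_{X'}(x))(\tau+v_{X'}(y))-G_{X'}(x,y)^2$ by taking Schur complements in both orders. This gives

$$
\Xi_{X'\cup y}(x)\,\Xi_{X'}(y)=\Xi_{X'}(x)\,\Xi_{X'\cup x}(y).
$$

The quantity to be bounded therefore equals

$$
\frac{G_{X'}(x,y)^2}{n^2\kappa(y)^2}\,\Xi_{X'}(y)\big[\Xi_{X'}(y)+\Xi_{X'}(x)\Xi_{X'\cup x}(y)\big].
$$

By Lemma A.4, the bracket is at most $C(1+\Xi_{X'}(x))J(y,x)\prod_{z\in X'}J(y,z)$. Now apply (7), then (8) at both points, and then Lemma A.1(d). We obtain the claim with

$$
Y_{X'}(x,y)=(Z(x)Z(y))^{2p+2\nu}\prod_{z\in X'}J(y,z).
$$

The moment bound follows from Hölder's inequality and Lemmas A.2 and A.4. $\square$

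### A.4 The variance term

Lemma A.5 and (9) give

$$
\mathbb E\iint\ell_{X'}(x,y)^2d\mu(x)d\mu(y)\le\frac C{n^2}\int\frac{d\mu}{m}\le\frac Cn. \tag{10}
$$

Summing the first inequality over the $n$ observations proves the variance upper bound.

For the lower bound, fix $x$ and let $\phi=\psi_{x,Mh(x)}$. Since $\|G_X(\cdot,x)\|_{\mathcal H}^2\le v_X(x)$,

$$
\Big|1-\sum_i\ell_i(x)\phi(x_i)\Big|=|\langle\phi,G_X(\cdot,x)\rangle_{\mathcal H}|\le C(Z(x)/M)^\nu .
$$

Choose the constant $M$ so that this is at most $1/2$ with probability at least $3/4$. Choose $n_0,\lambda_0$ so that $Mh\le\operatorname{diam}\mathcal X$.

By Markov's inequality and doubling, $B(x,Mh(x))$ contains at most $Cnm(x)$ samples with probability at least $3/4$. On both events, Cauchy–Schwarz gives $\sum_i\ell_i(x)^2\ge c/(nm(x))$. Taking expectations and integrating in $x$ proves the lower bound.

### A.5 The bias term

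Let $\tilde f=\sum_if(x_i)\ell_i$, $\ \Delta=f-\tilde f$, $\ \Xi=\Xi_X$ and $\mathcal E=\mathbb E\|\Delta\|^2$.

**Upper bound.** We prove the stronger estimate

$$
\mathbb E\int\Delta^2(1+\Xi)\,d\mu\le C\mathcal Q(f). \tag{11}
$$

For any decomposition $f=Tg+e$,

$$
\Delta(x)=e(x)+\int G_X(x,y)g(y)\,d\mu(y)-\sum_i\ell_i(x)e(x_i).
$$

The first term contributes at most $C\|e\|^2$ to (11), by Lemma A.4.

For the second term, (7), Hölder's inequality and Lemma A.1(d) give

$$
\big(\mathbb E[G_X(x,y)^2(1+\Xi(x))]\big)^{1/2}\le C\Gamma(x,y)\le CW(x,y)\kappa(y).
$$

By Minkowski's inequality and the boundedness of $W$, it contributes at most $C\|\kappa g\|^2$.

For the third term, put

$$
Y_i=Y_{X\setminus x_i}(x,x_i),\qquad U=\sum_j\frac{\omega(x,x_j)^d}{nm(x_j)} .
$$

Lemma A.5 and Cauchy–Schwarz give

$$
(1+\Xi(x))\Big(\sum_i\ell_i(x)e(x_i)\Big)^2\le\frac{CU}{nm(x)}\sum_i\omega(x,x_i)^dJ(x_i,x)\,Y_i\,e(x_i)^2 .
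$$

The summands of $U$ are independent and lie in $[0,1]$, and $\mathbb EU\le C$ by Lemma A.1(c). So every moment of $U$ is bounded, also conditionally on $x_i$. Hölder's inequality gives $\mathbb E[UY_i\mid x_i]\le C$. Taking expectations, integrating in $x$ and using (9), we find that this term contributes at most $C\|e\|^2$. Minimizing over $g$ proves (11).

**Lower bound.** Draw one more input $x_0\sim\mu$. Let $\tilde f^+=\sum_{i=0}^nc_ik(x_i,\cdot)$ be the fit to the $n+1$ noiseless values, with the same $\tau$. Block inversion gives

$$
c_0=\frac{\Delta(x_0)}{\tau+v_X(x_0)},\qquad \tilde f^+=\tilde f+\Delta(x_0)\,\ell_X(\cdot,x_0).
$$

By (11) and Lemma A.4, $c_0$ is integrable. Exchangeability of the $n+1$ points yields

$$
\mathbb E\tilde f^+=Tg,\qquad g(x)=\frac{n+1}{n\kappa(x)}\,\mathbb E[\Delta(x)\Xi(x)].
$$

By Jensen's inequality, Cauchy–Schwarz and (10),

$$
\|f-Tg\|\le\sqrt{\mathcal E}+\sqrt{\mathcal E}\,\big(\mathbb E\|\ell_X(\cdot,x_0)\|^2\big)^{1/2}\le C\sqrt{\mathcal E}.
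$$

For $M\ge1$, at each point $x$,

$$
|\mathbb E[\Delta\Xi]|\le M(\mathbb E\Delta^2)^{1/2}+(\mathbb E[\Delta^2\Xi])^{1/2}(\mathbb E[\Xi\mathbf 1_{\Xi>M}])^{1/2}.
$$

Lemma A.4 gives $\mathbb E[\Xi\mathbf 1_{\Xi>M}]\le CM^{1-q}$. Squaring, integrating and using (11), we obtain

$$
\mathcal Q(f)\le\|f-Tg\|^2+\|\kappa g\|^2\le CM^2\mathcal E+CM^{1-q}\mathcal Q(f).
$$

Since $q>1$ and $\mathcal Q(f)\le\|f\|^2<\infty$, the last term can be absorbed for a large constant $M$. Together with Section A.4 and Lemma A.3, this proves Theorem 3.1. $\square$

### A.6 The noiseless case

Put

$$
m_\zeta(x)=\mu(B(x,\rho_\zeta(x)))\asymp\zeta\rho_\zeta(x)^{-2\nu},\qquad \Pi_\zeta(x)=\sum_{\lambda_i\ge\zeta}e_i(x)^2 .
$$

**Lemma A.6.** There is $\zeta_0>0$ such that $\Pi_\zeta(x)\asymp1/m_\zeta(x)$ for all $x$ and $0<\zeta\le\zeta_0$.

*Proof.* Fix $\lambda=\zeta\le\lambda_0$ and let $n\to\infty$ in Lemma A.3. Then $\kappa\to\zeta$ uniformly, and $h=\rho_\zeta$ eventually. Hence

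$$
H_\zeta:=\sum_i\frac{\zeta\lambda_i}{\zeta+\lambda_i}e_i^2\asymp\rho_\zeta^{2\nu}.
$$

The upper bound follows from $\zeta\Pi_\zeta\le2H_\zeta$. For the lower bound, splitting the sum at $\lambda_i=\zeta$ gives

$$
H_{M\zeta}\le M\zeta\Pi_\zeta+2H_\zeta .
$$

Doubling gives $\rho_{M\zeta}\ge cM^{1/(d_++2\nu)}\rho_\zeta$. So for a large constant $M$ and $\zeta\le\lambda_0/M$, we have $H_{M\zeta}\ge3H_\zeta$, and thus $M\zeta\Pi_\zeta\ge H_\zeta$. $\square$

Below, sums over $\zeta$ run through $\zeta=2^{-j}\zeta_0$, $j\ge0$. For fixed $a>0$, we have $\lambda_i^a\asymp\sum_{\zeta\le\lambda_i}\zeta^a$.

*Proof of Theorem 3.4.* Consecutive terms of the sequence $2^{-2\nu j}\mu(B(x,2^{-j}))$ have ratios in $[c,2^{-2\nu}]$. So for $0<\alpha\le1$, Lemma A.6 gives

$$
\sum_i\lambda_i^\alpha e_i(x)^2\asymp\sum_\zeta\frac{\zeta^\alpha}{m_\zeta(x)}\asymp\sum_{j\ge0}2^{-2\nu\alpha j}\mu(B(x,2^{-j}))^{\alpha-1}.
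$$

This is bounded in $x$ if $2\nu\alpha>\bar d(1-\alpha)$, and unbounded if the reverse strict inequality holds. The left side is lower semicontinuous and $\mu$ has full support, so its supremum equals its essential supremum. Thus $\alpha_0=\bar d/(\bar d+2\nu)$.

Let $\bar\kappa=\max\kappa$. Since $\mathcal Q$ is monotone in $\kappa$,

$$
\mathcal Q(f)\le\sum_i\frac{\bar\kappa^2}{\bar\kappa^2+\lambda_i^2}\langle f,e_i\rangle^2\le\bar\kappa^s\|f\|_{[\mathcal H]^s}^2 .
$$

For the converse, take $x$ with $\kappa(x)=\bar\kappa$, and let $\phi$ be $\psi_{x,\delta h(x)}$ normalized in $L^2$. By Lemmas A.1 and A.3,

$$
\|S\phi\|\le Cm(x)^{-1/2}\int\phi\,d\mu\le C\delta^{d_-/2}.
$$

Fix $\delta$ so that this is at most $1/2$. Then $\|\mathcal R\phi\|\ge1/2$ and $\|\phi\|_{\mathcal H}^2\le C/\bar\kappa$.

Let $f$ be the projection of $\phi$ onto the eigenfunctions with $\lambda_i\ge c_1\bar\kappa$. Then $\|\phi-f\|^2\le Cc_1$. For a small constant $c_1$, we get $\|\mathcal Rf\|\ge1/4$, while $\|f\|_{[\mathcal H]^s}^2\le(c_1\bar\kappa)^{-s}$. Theorem 3.1 now gives $\mathcal B_s\asymp\bar\kappa^s$.

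Finally, if $d'>\bar d$, then $\max r_n\le n^{-1/d'}$ for large $n$. If $0<d'<\bar d$, there are arbitrarily small $r$ with $\inf_x\mu(B(x,r))<r^{d'}$. For $n=\lfloor r^{-d'}\rfloor$, this gives $\max r_n\ge(n+1)^{-1/d'}$. Therefore $\limsup_n\log\bar\kappa/\log n=-\min(\theta,1/\alpha_0)$. $\square$

### A.7 Self-similar measures

The next two lemmas hold under Assumptions 1 and 2 alone. Put $F(\zeta)=\sum_{\lambda_i\ge\zeta}\|\mathcal Re_i\|^2$.

**Lemma A.7.** For $0<\zeta\le\zeta_0$,

$$
c\int_{\{\kappa\ge C\zeta\}}\frac{d\mu}{m_\zeta}\le F(\zeta)\le C\int\min(1,\kappa/\zeta)^2\frac{d\mu}{m_\zeta}.
$$

*Proof.* All sums are over $\lambda_i\ge\zeta$. Note that $m_\zeta$ increases with $\zeta$ and that $m_{\kappa(x)}(x)\asymp m(x)$. By Bessel's inequality and Lemmas A.1, A.3 and A.6,

$$
\Big(\sum_i\mathcal Re_i(x)^2\Big)^{1/2}\ge\Pi_\zeta(x)^{1/2}-\|S(x,\cdot)\|\ge cm_\zeta(x)^{-1/2}-Cm(x)^{-1/2}.
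$$

By Assumption 2, $m_\zeta(x)/m(x)$ is uniformly small when $\zeta/\kappa(x)$ is small. This proves the lower bound.

For the upper bound, let $A=\{\kappa>\zeta\}$. By Lemma A.3,

$$
\lambda_i\mathcal Re_i=S(\kappa\mathbf 1_{A^c}e_i)+\kappa S^*(\mathbf 1_Ae_i).
$$

Hence $\|\mathbf 1_{A^c}\mathcal Re_i\|\le C\|\min(1,\kappa/\zeta)e_i\|$.

On $A$, write $\mathcal Re_i=e_i-S(\mathbf 1_Ae_i)-S(\mathbf 1_{A^c}e_i)$. The first two terms have norm at most $C\|\mathbf 1_Ae_i\|$ there. For the third, note that $\Pi_\zeta\le C/m$ on $A^c$. For $x\in A$, Minkowski's inequality gives

$$
\Big(\sum_iS(\mathbf 1_{A^c}e_i)(x)^2\Big)^{1/2}\le C\int\frac{W(x,y)}{\sqrt{m(y)}}d\mu(y)\le\frac C{\sqrt{m(x)}}\le\frac C{\sqrt{m_\zeta(x)}} .
$$

Adding these contributions and using Lemma A.6 proves the upper bound. $\square$

**Lemma A.8.** There is a fixed ball $B_0$ such that $\|\mathcal Re_1\|^2\ge c\int_{B_0}\kappa^2d\mu$ whenever $\max h$ is small enough. Here the constants may depend on $e_1$.

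*Proof.* Let $g=e_1/\lambda_1$. After a change of sign, $g\ge c>0$ on a neighbourhood of some ball $B_0$. The function

$$
u=\mathcal Re_1=\int G_\kappa(\cdot,y)g(y)\,d\mu(y)
$$

satisfies $|u|\le C\kappa$, by Lemma A.1(c,d). For all $\phi\in\mathcal H$, it also satisfies

$$
\langle u,\phi\rangle_{\mathcal H}+\int\frac{u\phi}{\kappa}d\mu=\int g\phi\,d\mu .
$$

Take $x\in B_0$, $r=Mh(x)$ with $M\ge2$, and $\phi=\psi_{x,r}$. When $r$ is small, the right side is at least $cM^{d_-}m(x)$.

By Lemma A.1(a), $\kappa(y)\le Cm(x)(r+|x-y|)^{2\nu}$. So Lemma B.1(a) gives

$$
|\langle u,\phi\rangle_{\mathcal H}|\le Cm(x)\int\frac{r^d}{(r+|x-y|)^{2d}}dy\le Cm(x),
$$

with $C$ independent of $M$. For a large constant $M$, it follows that $\int_{B(x,r)}|u|\kappa^{-1}d\mu\ge m(x)$. By Cauchy–Schwarz and Lemma A.1(b),

$$
\kappa(x)^2\le\frac C{m(x)}\int_{B(x,Mh(x))}u^2d\mu\le\frac C{m(x)}\int\omega(x,y)^du(y)^2d\mu(y).
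$$

Integrate over $B_0$ and apply Lemma A.1(c). $\square$

*Proof of Theorem 3.2.* Constants may now depend on the weights, on $s$ and on the bounds in (1).

**The measure and the spectrum.** For a $b$-adic cube $Q$ of level $l$, put $m_Q=\mu(Q)$ and $\lambda_Q=m_Qb^{-2\nu l}$. Consider two cubes of the same level that share a face. Their digit strings differ, apart from at most one position, only by exchanges of $0$ and $b-1$. So their masses are comparable, and $\mu(B(x,b^{-l}))\asymp m_Q$ for $x\in Q$. Hence Assumption 2 holds with

$$
d_-=-\log_b\max_j w_j,\qquad d_+=\bar d=-\log_b\min_j w_j .
$$

If $\Phi(u+v)\le2\nu v$, then every finite partition of a cube $P$ into $b$-adic cubes satisfies

$$
\sum_Q(m_Q/m_P)^u(\lambda_Q/\lambda_P)^v\le1, \tag{12}
$$

with equality if $\Phi(u+v)=2\nu v$. This follows by subdividing one cube at a time.

Let $\mathcal C_{n,\lambda}$ be the partition into maximal cubes with $m_Q\le1/n$ or $\lambda_Q\le\lambda$. Each of them has $m_Q\ge c/n$ and $\lambda_Q\ge c\lambda$. On such a cube, $h$ is comparable to the side length, $m\asymp m_Q$ and $\kappa\asymp\lambda_Q$. In particular, $\int m^{-1}d\mu\asymp|\mathcal C_{n,\lambda}|$.

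Likewise, Lemma A.6 gives $\#\{i:\lambda_i\ge\zeta\}\asymp|\mathcal C_{\infty,\zeta}|$. By (12) with $(u,v)=(0,1/\beta)$, this has order $\zeta^{-1/\beta}$. Thus $\lambda_i\asymp i^{-\beta}$.

**The variance.** The function $\vartheta(q)=1+2\nu/|\Phi'(q)|$ is strictly increasing, with $\vartheta(1/\beta)=\theta_1$ and $\vartheta(1)=\theta_2$. The chord of $\Phi$ over $[1/\beta,1]$ has slope $-2\nu/(\beta-1)$, so strict convexity gives $\theta_1<\beta<\theta_2$. Since $|\Phi'|\le\bar d$, we also have $1/\alpha_0\le\theta_1<\beta$.

For $q\in[1/\beta,1]$, put $v=\Phi(q)/(2\nu)\ge0$ and $u=q-v\ge0$. Equality in (12) gives $|\mathcal C_{n,\lambda}|\le Cn^{u+\theta v}$, where $\theta v=0$ if $v=0$. Therefore $|\mathcal C_{n,\lambda}|\le Cn^{V(\theta)}$.

For the converse, choose $q=1/\beta$ if $\theta\le\theta_1$, choose $q=1$ if $\theta\ge\theta_2$, and otherwise solve $\vartheta(q)=\theta$. Let $\mu_q$ have digit law $w_j^qb^{-\Phi(q)}$, so that $\mu_q(Q)=m_Q^u\lambda_Q^v$.

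By the strong law of large numbers, the cubes around $\mu_q$-almost every point satisfy $\log\lambda_Q/\log m_Q\to\vartheta(q)$. So the cube of $\mathcal C_{n,\lambda}$ containing such a point has

$$
m_Q=n^{-\min(1,\theta/\vartheta(q))+o(1)},\qquad \lambda_Q=n^{-\min(\vartheta(q),\theta)+o(1)} .
$$

In the three cases we have, respectively, $u=0$, $v=0$ and $\vartheta(q)=\theta$. In each case $\mu_q(Q)=n^{-(u+\theta v)+o(1)}$. Such cubes carry $\mu_q$-mass tending to one, so $|\mathcal C_{n,\lambda}|\ge n^{u+\theta v-o(1)}$.

This proves the variance formula and identifies the minimizing $q$. On $(\theta_1,\theta_2)$, we have $V'(\theta)=\Phi(q)/(2\nu)$, which is positive and strictly decreasing.

**The bias, from below.** Recall $t=s+1/\beta$. Put $\gamma_1=t-\Psi(2\nu t)$, $\ \gamma_2=3-\Psi(4\nu)$ and $\gamma=\min(\gamma_1,\gamma_2)$. Equality holds in (12) for $(u,v)=(-\gamma_1,t)$ and for $(u,v)=(1-\gamma_2,2)$. By Theorem 3.1, the bias averaged over the signs is comparable to

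$$
\Sigma:=\sum_i\lambda_i^t\mathcal Q(e_i)\asymp\sum_\zeta\zeta^tF(\zeta).
$$

Since $\kappa\ge\lambda$,

$$
\Sigma\ge\sum_i\lambda_i^t\frac{\lambda^2}{\lambda^2+\lambda_i^2}\ge c\lambda^{\min(s,2)} .
$$

For the other two lower bounds, monotonicity of $\mathcal Q$ lets us take $\lambda=0$. Then $m_Q\asymp1/n$ on $\mathcal C_{n,0}$. Lemma A.7 and (12) give

$$
\Sigma\ge c\int\frac{\kappa^t}{m}d\mu\asymp\sum_{Q\in\mathcal C_{n,0}}\lambda_Q^t\asymp n^{-\gamma_1}.
$$

For a fixed cube $P\subset B_0$, Lemma A.8 and (12) give

$$
\Sigma\ge c\sum_{Q\in\mathcal C_{n,0},\,Q\subset P}m_Q\lambda_Q^2\asymp n^{-\gamma_2}.
$$

**The bias, from above.** In Lemma A.7, split $\kappa$ into $\lambda$ and $r_n^{2\nu}/n$. The first part contributes at most $C\sum_\zeta\zeta^s\min(1,\lambda/\zeta)^2$. This has order $\lambda^{\min(s,2)}$, with an extra logarithm at $s=2$.

For the second part, replace each pair $(\zeta,x)$ by the cube $P\in\mathcal C_{\infty,\zeta}$ containing $x$. Each cube occurs for boundedly many $\zeta$. The contribution is thus at most

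$$
C\sum_{Q\in\mathcal C_{n,0}}\Big[\sum_{P\subsetneq Q}\lambda_P^t+\sum_{P\supseteq Q}\lambda_P^t\,\frac{m_Q}{m_P}\Big(\frac{\lambda_Q}{\lambda_P}\Big)^2\Big].
$$

Since $\Phi(t)<2\nu t$, the first inner sum is at most $C\lambda_Q^t$, a multiple of the term $P=Q$ in the second. Using $m_Q\asymp1/n$, the whole expression is at most

$$
Cn^{-\gamma}\sum_Pm_P^{-\gamma}\lambda_P^t\sum_{Q\in\mathcal C_{n,0},\,Q\subseteq P}\Big(\frac{m_Q}{m_P}\Big)^{1-\gamma}\Big(\frac{\lambda_Q}{\lambda_P}\Big)^2 .
$$

By (12), the inner sum is at most one, because $\gamma\le\gamma_2$. The sum over the cubes $P$ of any one level is at most one, because $\gamma\le\gamma_1$. Only $O(\log n)$ levels occur, so the contribution is $O(n^{-\gamma}\log n)$. $\square$

*Proof of Corollary 3.5.* The function $z\mapsto\Psi(2\nu z)$ is decreasing and strictly convex. It equals $1$ at $z=0$ and $1/\beta$ at $z=1/\beta$. Hence

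$$
\Psi(2\nu z)>1-(\beta-1)z\qquad\text{for }z>1/\beta .
$$

Taking $z=t$ and $z=2$ gives $\gamma_1<s\beta$ and $\gamma_2<2\beta$. So for $\theta\ge\beta$, the term $n^{-\gamma(s)}$ dominates in Theorem 3.2.

As a function of $s$, $\gamma_1$ is strictly concave and increases from $0$ to infinity. Strict convexity also gives

$$
\Psi(4\nu)-\Psi(4\nu+2\nu/\beta)<\Psi(0)-\Psi(2\nu/\beta)=1-1/\beta .
$$

This says that $\gamma_1<\gamma_2$ at $s=2$. So they meet at some $s_*>2$.

Finally, $\|\mathcal Rf\|^2$ is a positive semidefinite quadratic form in the signs. Its second moment is therefore at most three times its squared mean, and its mean is at least $cn^{-\gamma(s)}$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$ for each large $n$. By the reverse Fatou lemma, it does so for infinitely many $n$ with probability at least $1/12$. Apply Theorem 3.1 to any such choice of signs. $\square$

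## Appendix B Auxiliary results

We use the following standard facts (Shubin, 2001, Chapter I; Stein, 1993, Chapter VI).

- On a closed manifold, an injective self-adjoint classical elliptic operator has a classical elliptic inverse of the opposite order.
- An operator with symbol in $S^r_{1,0}$ maps $H^z$ boundedly to $H^{z-r}$. Its commutator with a smooth function has order $r-1$. The bounds depend on finitely many seminorms.
- If $r>0$, its Schwartz kernel is at most $C|x-y|^{-d-r}$ in absolute value off the diagonal.

Put $a=\nu+d/2$, and let $\mathcal A$ be the inverse of the operator in Assumption 1. It is positive and elliptic of order $2a$, and $\mathcal H$ is its form domain. Thus $\mathcal H=H^a(\mathcal X)$ with equivalent norms, and $\langle u,\phi\rangle_{\mathcal H}=\int u\,\mathcal A\phi\,dx$.

An *$R$-cutoff* is a smooth function $\chi$ with $|\nabla^j\chi|\le C_jR^{-j}$ for all $j\ge0$, where the $C_j$ are fixed.

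**Lemma B.1.** Let $0<R\le30\operatorname{diam}\mathcal X$, let $\chi$ be an $R$-cutoff, and let $u,\phi\in\mathcal H$ be supported in $B(x,R)$.

(a) $\|\chi u\|_{\mathcal H}\le C\|u\|_{\mathcal H}$. If $\chi$ is also supported in $B(x,R)$, then

$$
\|\chi\|_{\mathcal H}\le CR^{-\nu},\qquad |\mathcal A\chi(y)|\le CR^d(R+|x-y|)^{-2d-2\nu}.
$$

(b) With $\nu_0=\min(\nu,1/2)$,

$$
|u(y)-u(z)|\le C(|y-z|/R)^{\nu_0}R^\nu\|u\|_{\mathcal H}.
$$

This also holds for larger $R$.

(c) For every $\eta>0$,

$$
|\langle u,\chi\phi\rangle_{\mathcal H}-\langle\chi u,\phi\rangle_{\mathcal H}|\le\big(\eta\|u\|_{\mathcal H}+C_\eta R^{-\nu}\|u\|_\infty\big)\|\phi\|_{\mathcal H}.
$$

(d) If $u_1,u_2\in\mathcal H$ have supports at distance $r>0$, then

$$
|\langle u_1,u_2\rangle_{\mathcal H}|\le Cr^{-2d-2\nu}\|u_1\|_{L^1(dx)}\|u_2\|_{L^1(dx)} .
$$

*Proof.* Part (d) is the Schwartz kernel bound. That bound also gives the estimate for $\mathcal A\chi$ outside $B(x,2R)$. When $R$ is bounded below, the other claims follow directly from the facts above, Sobolev embedding and interpolation.

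For small $R$, work in one of finitely many charts and set $\tilde u(z)=u(x+Rz)$. Homogeneous and inhomogeneous $H^a$ norms are equivalent for functions supported in a fixed ball. Therefore

$$
\|u\|_{\mathcal H}\asymp R^{-\nu}\|\tilde u\|_{H^a(\mathbb R^d)} .
$$

The norm bounds in (a) follow. Part (b) follows from $H^a\subset C^{\nu_0}$.

Let $P\in S^{2a}_{1,0}$ be the local symbol of $\mathcal A$, including the volume density. Then

$$
\langle u,\phi\rangle_{\mathcal H}=R^{-2\nu}\int\tilde\phi\,\operatorname{Op}(P_R)\tilde u\,dz,\qquad P_R(z,\xi)=R^{2a}P(x+Rz,\xi/R).
$$

We have $|\partial_z^i\partial_\xi^jP_R|\le C_{ij}(R+|\xi|)^{2a-|j|}$. Split $P_R$ smoothly at $|\xi|\asymp1$. The high-frequency part is bounded in $S^{2a}_{1,0}$, uniformly in $R$. The low-frequency part maps $L^1$ to $L^\infty$, also uniformly.

This gives $|\mathcal A\chi|\le CR^{-2a}$ on $B(x,2R)$, which completes (a). It also bounds the left side of (c) by

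$$
CR^{-2\nu}\big(\|\tilde u\|_{H^{a-1}}+\|\tilde u\|_{H^0}\big)\|\tilde\phi\|_{H^a}.
$$

To finish, use $\|\tilde u\|_{H^{a-1}}\le\eta\|\tilde u\|_{H^a}+C_\eta\|\tilde u\|_{H^0}$ and $\|\tilde u\|_{H^0}\le C\|u\|_\infty$. $\square$

**Proposition B.2.** Assumption 1 holds for the restriction to $\mathcal X$ of a Matérn kernel with $\nu\notin\mathbb N$. It also holds, with $\nu=1/2$, for the ReLU NTK with $L\ge1$ hidden layers and input $\tilde x=(x,1)$.

*Proof.* Suppose $k$ is smooth off the diagonal, and near the diagonal has the form

$$
k=A_0+A_1\,g^\nu .
$$

Here $A_0,A_1,g$ are smooth, $A_1(x,x)\ne0$, $\ g(x,y)\asymp|x-y|^2$ and $\nu\notin\mathbb N$. In a chart, Taylor's formula expands $k-A_0$ into terms homogeneous in $x-y$, of degrees $2\nu,2\nu+1,\dots$.

A kernel with such an expansion defines a classical pseudodifferential operator of order $-d-2\nu$, whose principal symbol is the Fourier transform of the leading term (Hsiao and Wendland, 2008, §7.1). Here the leading term is a nonzero multiple of a non-integer power of a positive definite quadratic form. Its transform does not vanish away from the origin, so the operator is elliptic.

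Matérn kernels have this form with $g=|x-y|^2$, by the series for the Bessel function. Their spectral densities are positive, which gives injectivity.

For the NTK, let $\varphi_0\in[0,\pi)$ be the angle between $\tilde x$ and $\tilde y$. Then

$$
k(x,y)=|\tilde x||\tilde y|\sum_{l=0}^L\cos\varphi_l\prod_{j=l}^{L-1}\Big(1-\frac{\varphi_j}\pi\Big),\qquad
\cos\varphi_{l+1}=\cos\varphi_l+\frac{\sin\varphi_l-\varphi_l\cos\varphi_l}{\pi}.
$$

We have $1-\cos\varphi_{l+1}=\frac12\varphi_l^2(1+O(\varphi_l))$, and the right side is analytic. So the map $\varphi_l\mapsto\varphi_{l+1}$ extends analytically across zero, with derivative one. The sum is therefore analytic in $\varphi_0$ at zero, with derivative $-L(L+1)/(2\pi)\ne0$. Splitting it into even and odd parts gives the required form, with $g=\varphi_0^2$ and $\nu=1/2$.

The sum is also a power series in $\cos\varphi_0$ with nonnegative coefficients. All its even coefficients are positive. This holds for $\cos\varphi_1$, whose linear coefficient is $1/2$, and hence for the iterate $\cos\varphi_L$. Finally, even polynomials are dense in the continuous functions on a compact subset of an open hemisphere. This gives injectivity. $\square$
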